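# On the Noise Threshold of Neural Folding Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic bottom-up tree automaton can be injected into a folding architecture so that the simulation survives bounded noise on the outputs of the neurons. In the known injection scheme the admissible noise level tends to zero as the automaton grows. We determine how far this level can be raised. We consider layered networks with first-order connections, a monotone squashing function with range $[0,1]$, and worst-case additive noise.

The threshold is exactly $1/4$. Every automaton of maximum rank $k$ can be simulated at every noise level below $1/4$ with $2\lceil\log_2(k+1)\rceil+4$ layers, whatever its number $m$ of states and its number $n$ of symbols. At level $1/4$, no network of any size or depth recognizes the even-parity tree language.

For fixed $k\ge2$, three layers in total are necessary and sufficient for a positive noise level independent of the automaton. One folding layer, two transformation layers and $O_k(nm^k)$ neurons are enough.

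These constructions allow the noise to flip hidden neurons, and this is unavoidable. Suppose that every threshold neuron has to remain a correct Boolean gate. Then, for fixed $k\ge2$ and $n\ge3$, the best level attainable for all automata with $r$ folding layers and one output neuron is $\Theta(m^{-(k-1)/(2r)})$. Finally, at any fixed positive noise level, parity on trees of rank $k$ requires $\Omega(\log\log k)$ layers.

**Keywords** Folding Architectures, Tree Automata, Analog Noise, Robust Knowledge Injection, Hadamard Codes, Lower Bounds.

## 1 Introduction

### 1.1 Motivation

A folding architecture (FA) evaluates a tree by applying one feedforward network at every node, from the leaves to the root. Küchler [5] showed that simple instances simulate every deterministic bottom-up tree automaton (DTA). He also made the simulation robust against perturbed weights, activations and outputs [5, Theorem 15].

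Bounded perturbations of weights and activations can be overcome by scaling up the weights. Scaling does not help against output noise, which is amplified together with the signal. The scheme of [5] tolerates output noise below $1/(2n'+1)$, where $n'$ is the largest fan-in. If all $nm^k$ transitions of the automaton are specified, then $n'\ge nm^{k-1}$. Thus larger automata call for more precise neurons.

Gates of fan-in two tolerate constant noise, but a circuit of such gates needs more and more layers as the transition table grows. The question is whether an architecture with a fixed number of layers can simulate all automata of a given rank using neurons of a fixed precision.

We show that it can, and we find the largest possible noise level. We also show that for $k\ge 2$ no scheme that treats each neuron as a reliable Boolean gate can do so.

### 1.2 Preview

Section 2 fixes the model and Section 3 develops the building blocks. The key idea is to represent the left side of a transition by a Hadamard codeword. The transition table can then be stored in weight matrices of spectral norm at most one. Such a matrix may amplify the noise greatly at one neuron, but it cannot do so at many neurons at once. A vote removes the resulting errors.

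Let $\pi$ denote the bound on the output noise. For first-order connections and monotone squashing functions we prove the following.

- ▷ Every DTA can be simulated at every level $\pi<1/4$ with $2\lceil\log_2(k+1)\rceil+4$ layers (Theorem 1).
- ▷ At $\pi=1/4$, no FA recognizes even parity or the occurrence of the pattern $f(a,b)$ (Theorem 2).
- ▷ The layout of [5], with two folding layers and one output neuron, tolerates every $\pi<\frac1{20}(k+1)^{-3/2}$ (Theorem 3).
- ▷ One folding layer and two transformation layers tolerate a level depending only on $k$. For fixed $k$ this takes $O(nm^k)$ neurons, the same order as noise-free state splitting (Theorem 4).
- ▷ For fixed $k\ge2$ and $n\ge3$, the worst-case optimum for one folding layer and one output neuron is $\Theta(m^{-(k-1)/2})$. For gate-by-gate injection into $r$ folding layers and one output neuron it is $\Theta(m^{-(k-1)/(2r)})$ (Theorems 5 and 6).
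- ▷ At a fixed level $\pi>0$, the number of layers cannot be independent of $k$ (Theorem 7).

For binary trees over a fixed alphabet and the layout of [5], the known guarantee is therefore $O(1/m)$ and the best gate-by-gate guarantee is $\Theta(m^{-1/4})$, whereas our construction tolerates $1/104$ for all $m$.

Section 8 discusses earlier work and the origin of the tools.

## 2 Preliminaries

### 2.1 Tree Automata and Folding Architectures

Let $\Sigma$ be a ranked alphabet with $n$ symbols and maximum rank $k\ge1$, and put $K=k+1$. As in [5], automata are filled up to rank $k$. A DTA thus consists of a set $Q$ of $m$ states, final states $F\subseteq Q$, a void state $q_0\in Q$ assigned to missing subtrees, and a total map $\delta:\Sigma\times Q^k\to Q$.

A node has $K$ *slots*: its label and its $k$ immediate subtrees. Its *tuple* $\omega=(\omega_0,\dots,\omega_k)$ lists the label and the states of these subtrees. The state of the node is $\delta(\omega)$.

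**Example 1 (Even Parity)** Let the symbols $0$ and $1$ both have the ranks $0$ and $k$. The language $P_k$ consists of the trees with an even number of labels $1$. It is recognized by a DTA with a constant number of states.

A *squashing function* is a nondecreasing map $\sigma:\mathbb R\to[0,1]$ with limits $0$ and $1$. Examples are the classical sigmoid and the threshold function $\sigma_t$, which equals $1$ for arguments $\ge0$ and $0$ otherwise.

An FA of *type* $(r,s)$ has $r\ge1$ folding layers followed by $s\ge0$ transformation layers. Its *depth* is $d=r+s$. Each neuron applies $\sigma$ to an affine function of the preceding layer, called its *activation*.

At a node with label $a$, the input layer holds a code $c(a)$ and the $k$ vectors produced by layer $r$ at the children. A fixed vector *nil* stands for a missing child. The entries of $c(a)$ and *nil* lie in $[0,1]$ and are part of the design. The transformation layers are applied once, at the root. One neuron of layer $d$ is the output.

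Unless $\sigma_t$ is specified, all statements hold for every squashing function.

### 2.2 The Noise Model

We use the noisy neuron of [5, Definition 10]. Each weight and bias may be changed by at most $\tau$, the activation by at most $\rho$, and the value of $\sigma$ by at most $\pi$. The result is the *emitted* value, and all successors of the neuron receive this same value. The perturbations are otherwise arbitrary and may be chosen anew at every node.

**Definition 1 (Robust Recognition)** An FA *recognizes $L$ at level $\pi$* if, under all admissible perturbations, its emitted output is greater than $1/2$ on every tree in $L$ and less than $1/2$ on every other tree. It *simulates* a DTA at level $\pi$ if it recognizes its language at that level.

Our constructions work for any given $\tau$ and $\rho$, even if the entries of $c(a)$ and *nil* are also perturbed by up to $\pi$. Our impossibility results hold already for $\tau=\rho=0$ and exact codes.

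## 3 Groups of Neurons and Hadamard Codes

We specify networks by *nominal* weights. The *nominal activation* of a neuron is computed with these weights from the values that the preceding layer actually emits.

**Lemma 1 (Gain)** *Let $\varepsilon>\pi$, $\gamma>0$ and $\tau,\rho\ge0$. After all nominal weights and biases are multiplied by a sufficiently large factor, every neuron emits a value*

- *within $\varepsilon$ of $1$ if its nominal activation is at least $\gamma$,*
- *within $\varepsilon$ of $0$ if its nominal activation is at most $-\gamma$,*
- *in $[-\varepsilon,1+\varepsilon]$ in any case.*

*For $\sigma_t$, the value before output noise is exactly $1$ or $0$ in the first two cases.*

**Proof** For a neuron with $N$ inputs, the noise on weights, bias and activation changes the activation by at most $\tau(1+N(1+\pi))+\rho$. This bound does not depend on the factor. The claim follows from the limits of $\sigma$. ■

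Each construction below names $\varepsilon$ and $\gamma$, describes nominal activations, and is then scaled by Lemma 1. Except in Theorem 1 we take $\gamma=1/6$.

Let $I=\{i_0,\dots,i_0+J\}$ be a set of consecutive integers. A *staircase* for $I$ with input $z$ is a group of $J$ neurons with activations $z-i+\frac12$, where $i_0<i\le i_0+J$. If they emit the values $o_i$, the *value* of the staircase is
$$y=(-1)^{i_0}+2\sum_i(-1)^io_i .$$
This is an affine function of the emitted values, so the next layer can use it directly.

**Lemma 2 (Staircase)** *If $|z-S|\le1/3$ for some $S\in I$, then $|y-(-1)^S|\le2J\varepsilon$. For every $z$ we have $|y|\le1+2J\varepsilon$.*

**Proof** In the first case all activations have absolute value at least $1/6$, and the positive ones are those with $i\le S$. With exact values $0$ and $1$ the sum telescopes to $(-1)^S$.

In general, at most one activation lies in $(-1/6,1/6)$. Hence $(o_i)$ is coordinatewise within $\varepsilon$ of a vector $(1,\dots,1,\lambda,0,\dots,0)$ with $\lambda\in[0,1]$. The value of such a vector is a convex combination of $1$ and $-1$. ■

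Let $G$ be a finite-dimensional coordinate space over $\mathbb F_2$. We read the inner product $u\cdot\omega$ as an integer in $\{0,1\}$ and put $\chi_u(\omega)=(-1)^{u\cdot\omega}$. For a finite set $X$, we equip $\mathbb R^X$ with the normalized inner product $\langle y,y'\rangle=|X|^{-1}\sum_xy_xy'_x$ and the corresponding norm $\|y\|$. The ordinary Euclidean norm is written $|y|_2$.

The Hadamard codewords
$$H(\omega)=(\chi_u(\omega))_{u\in G},\qquad\omega\in G,$$
form an orthonormal basis of $\mathbb R^G$. For $g:G\to[-1,1]$, let $U_g$ be the linear map with $U_gH(\omega)=g(\omega)H(\omega)$ for all $\omega$.

**Lemma 3 (Table Look-Up)** *If $\|y-H(\omega)\|\le R$ and $t>0$, then*
$$|(U_gy)_u-g(\omega)\chi_u(\omega)|\le t$$
*for all but a fraction of at most $R^2/t^2$ of the indices $u$.*

**Proof** The map $U_g$ has norm at most one, so $\|U_gy-g(\omega)H(\omega)\|\le R$. Apply Markov's inequality to the squared coordinates. ■

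Let $b:G\to\{0,1\}$. The *read-out group* for $b$ with input $y\in\mathbb R^G$ has two neurons for each $u\in G$, with activations $\pm(U_by)_u-\frac12$. Its *value* is the sum of all its emitted values, divided by $|G|$.

**Lemma 4 (Read-Out)** *If $\|y-H(\omega)\|\le R$, then the value of the read-out group is within $2\varepsilon+18R^2$ of $b(\omega)$.*

**Proof** Use Lemma 3 with $t=1/3$. For an index that satisfies its bound, both activations have absolute value at least $1/6$, and exactly $b(\omega)$ of them are positive. The sum of the pair is then within $2\varepsilon$ of $b(\omega)$. The other indices form a fraction of at most $9R^2$, and for them the sum is within $2+2\varepsilon$ of $b(\omega)$. ■

To apply these tools to a DTA, identify $\Sigma$ with a proper subset of an $\mathbb F_2$-space $G_0$ of size at most $2n$. Identify $Q$ with a subset of an $\mathbb F_2$-space $G_1$ of size at most $2m$. Put
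$$G=G_0\times G_1^k,\qquad T=|G|\le2^{k+1}nm^k,$$
and extend $\delta$ to $G$ by the value $q_0$. For $u=(u_0,\dots,u_k)$ we have
$$\chi_u(\omega)=\prod_{j=0}^k\chi_{u_j}(\omega_j).\tag{1}$$

## 4 The Noise Threshold

### 4.1 Every Level Below 1/4 Can Be Tolerated

**Theorem 1** *For every $\pi<1/4$, every DTA is simulated at level $\pi$ by an FA of type $(2\lceil\log_2(k+1)\rceil+4,\,0)$ with $O((k+m)T)=O_k(nm^{k+1})$ neurons.*

**Proof** Choose $\varepsilon$ with $\pi<\varepsilon<1/4$, and put $\eta=2\varepsilon$. The *signed value* of a neuron or input line with value $o$ is $2o-1$. We say that it *carries* a sign if its signed value is within $\eta$ of that sign.

Since $\eta<1/2$,
$$1-\eta-2\eta^2=(1-2\eta)(1+\eta)>0 .$$
We can therefore choose $\gamma>0$ with
$$\gamma\le1-2\eta,\qquad\gamma\le1-\eta-\frac{2\eta^2}{(1-\gamma)^2}.\tag{2}$$

Two signs can be multiplied in two layers. Given signed values $x,x'$, use neurons with activations $x+x'-1$ and $-x-x'-1$. Feed their signed values $v,v'$ into a neuron with activation $v+v'+1$. If both inputs carry signs, each of these activations is within $2\eta$ of its ideal value, which is an odd integer. By (2), the last neuron carries the product. A neuron with activation $x$ copies a sign.

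Let $\mathcal B$ consist of the functions $\chi_v$ for $v\in G_1$, and of the function that is $1$ on $F$ and $-1$ elsewhere. The last layer has one neuron for each $g\in\mathcal B$. We prove by induction on the tree that this neuron carries $g(q)$ at a node with state $q$. Choose *nil* to have this property for $q_0$. The label code has lines carrying $\chi_v(a)$ for all $v\in G_0$.

At a node with tuple $\omega$, the network proceeds in four steps.

1. For each $u\in G$, a balanced tree of multiplications evaluates (1), padded with constant factors if necessary. This takes $2\lceil\log_2K\rceil$ layers. The resulting vector $y$ of signed values satisfies $\|y-H(\omega)\|\le\eta$.

2. The next layer copies each $y_u$. It also contains, for each $g\in\mathcal B$ and $u\in G$, a neuron with activation $(U_{g\circ\delta}\,y)_u$. Fix $g$ and apply Lemma 3 with $t=1-\gamma$. Except for a fraction
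$$\beta\le\eta^2/(1-\gamma)^2$$
of the indices $u$, this neuron carries $g(\delta(\omega))\chi_u(\omega)$.

3. Two layers multiply neuron $(g,u)$ by the copy of $y_u$. Let $z_{g,u}$ be the resulting signed value. For a non-exceptional $u$, it is within $\eta$ of $g(\delta(\omega))$. For every $u$, it lies in $[-1-\eta,1+\eta]$.

4. In the last layer, the activation of the neuron for $g$ is the mean of the $z_{g,u}$ over $u$.

By (2),
$$g(\delta(\omega))\cdot\frac1T\sum_uz_{g,u}\ \ge\ (1-\beta)(1-\eta)-\beta(1+\eta)\ =\ 1-\eta-2\beta\ \ge\ \gamma .$$
This completes the induction. The neuron for the acceptance function is the output. Step 1 uses $O(kT)$ neurons and the other steps use $O(mT)$. ■

**Remarks** Eight layers suffice for all automata on binary or ternary trees. The two conditions in (2) come from different parts of the network, the binary gates and the vote. Both can be met exactly when $\eta<1/2$. So looking up an arbitrarily large table costs no more noise tolerance than a single binary gate.

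### 4.2 The Level 1/4 Cannot Be Tolerated

Four trees $t_{ij}$, with $i,j\in\{0,1\}$, form a *square* if they agree outside two slots of one node, the content of the first slot depends only on $i$, and the content of the second depends only on $j$. Subtrees placed in these slots are nonempty.

**Theorem 2** *No FA recognizes $L$ at level $1/4$ if there is a square with one of the following properties.*

*(a) $L$ contains $t_{00}$ and $t_{11}$, but neither $t_{01}$ nor $t_{10}$.*

*(b) Both slots are subtrees, and $t_{00}$ differs in membership from both $t_{01}$ and $t_{10}$.*

**Proof** We follow four runs at once. In case (a) their inputs are $t_{00},t_{11},t_{01},t_{10}$. In case (b) they are $t_{00},t_{00},t_{01},t_{10}$.

If a quantity takes the values $x_1,\dots,x_4$ in the four runs, its *defect* is $D=x_1+x_2-x_3-x_4$. We call it *balanced* if $D=0$. We use two observations.

First, suppose that the value of a neuron before output noise has $|D|\le1$. Add $-D/4$ in the first two runs and $D/4$ in the last two. These perturbations are admissible, and the emitted value is balanced.

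Second, suppose that all inputs of a neuron are balanced. Then so is its activation. The two pairs of activations have the same midpoint, so one pair $x\le x'$ encloses the other pair $y\le y'$. Up to sign, the defect after applying $\sigma$ is
$$[\sigma(x')-\sigma(y')]-[\sigma(y)-\sigma(x)].$$
Both brackets lie in $[0,1]$, so $|D|\le1$. By the first observation, the emitted value can again be made balanced.

Now consider the distinguished node. In case (a), evaluate its subtrees without noise. Every input line depends only on $i$ or only on $j$, and is therefore balanced. In case (b), every line from one of the two varying subtrees takes the same value in three of the runs, so $|D|\le1$. These lines are outputs of neurons, and the first observation balances them. The other lines are constant.

By the second observation, balance can be maintained through all layers at this node. It can then be maintained at each ancestor, whose other inputs are the same in all four runs, and through the transformation part. So the emitted output can be made balanced.

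However, its first two values must lie strictly on one side of $1/2$ and its last two strictly on the other. This is a contradiction. ■

The language $P_k$ satisfies (a) with $t_{ij}=i(j,0,\dots,0)$. The language of all trees over $\{f,a,b\}$ containing $f(a,b)$, one of the learning tasks in [5], satisfies (b). Here we take $t_{ij}=f(s_i,s_j)$ with $s_0=b$ and $s_1=f(a,b)$.

**Corollary 1 (Noise Threshold)** *For every $k\ge1$, all DTA of maximum rank $k$ can be simulated at level $\pi$ if and only if $\pi<1/4$. This holds whether the depth is unrestricted or limited to $2\lceil\log_2(k+1)\rceil+4$.*

## 5 Robust Injection into Three Layers

### 5.1 Two-Layered Folding Part

**Theorem 3** *Every DTA is simulated at every level $\pi<\frac1{20}(k+1)^{-3/2}$ by an FA of type $(2,1)$ with $O((k+m)T)$ neurons. The same holds for type $(3,0)$.*

**Proof** Put $\varepsilon=\frac1{20}K^{-3/2}$ and $\kappa=2\varepsilon+72K^2\varepsilon^2$. Then
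$$K\kappa\le0.1+0.18<1/3 .$$

Let $b$ range over the functions $q\mapsto v\cdot q$ for $v\in G_1$, and the indicator of $F$. The second layer has a read-out group for each $b\circ\delta$. The invariant is that, at a node with state $q$, the value of this group is within $\kappa$ of $b(q)$.

In *nil*, set one entry of each pair to $b(q_0)$ and the other to $0$. The resulting error is at most $2\pi\le\kappa$. The label code has the lines $v\cdot a$ for $v\in G_0$.

For each $u\in G$, the first layer has a staircase for $\{0,\dots,K\}$. Its input is the sum of the $K$ available estimates of the bits $u_j\cdot\omega_j$. This sum is within $K\kappa<1/3$ of the integer $\sum_j(u_j\cdot\omega_j)$. By Lemma 2 and (1), the vector $y$ of staircase values satisfies
$$\|y-H(\omega)\|\le2K\varepsilon .$$

Use $y$ as the input of all read-out groups. By Lemma 4, their error is at most $2\varepsilon+18(2K\varepsilon)^2=\kappa$, which is the invariant. The activation of the output neuron is the value of the group for $F$ minus $1/2$.

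For type $(3,0)$, attach such a neuron to every group. These neurons form the representation layer and estimate the bits $b(q)$ with error at most $\varepsilon\le\kappa$. ■

### 5.2 One-Layered Folding Part

With one folding layer there is no room for a vote between consecutive nodes. Wrong neurons are passed to the parent, and we must prevent their number from growing. We use signs, which do not affect parity, to spread their influence.

**Lemma 5 (Spreading)** *Consider a $0/1$ matrix with $M$ rows and $D\le M$ columns, and put $\beta=D/M$. Signs can be attached to its entries so that the resulting rows $v_x$ have the following property. For every $z\in\mathbb R^D$, fewer than $D$ rows satisfy*
$$|v_x^{\mathsf T}z|>2\sqrt{\ln(8/\beta)}\;|z|_2 .$$

**Proof** Choose the signs independently and uniformly, and put $\ell=\ln(8/\beta)$. Fix $D$ rows and a sign for each of them, and let $Y$ be the corresponding signed sum of rows.

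The coordinates $Y_c$ are independent, and each is a sum of at most $D$ independent signs. With a standard Gaussian variable $g$,
$$\mathbb E\,e^{Y_c^2/(4D)}=\mathbb E\,e^{gY_c/\sqrt{2D}}\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$
Hence $|Y|_2^2\ge4\ell D^2$ has probability at most $(\sqrt2\,e^{-\ell})^D$.

There are at most $(2e/\beta)^D$ choices of rows and signs. Since $2\sqrt2\,e<8$, some outcome has $|Y|_2<2D\sqrt\ell$ for all these choices.

Suppose that $D$ rows satisfied the displayed inequality for some $z$. Adding them with the signs of $v_x^{\mathsf T}z$ would give $Y^{\mathsf T}z>2D\sqrt\ell\,|z|_2$, which contradicts the Cauchy–Schwarz inequality. ■

**Theorem 4** *Every DTA is simulated at every level $\pi<1/(128k(2k+1))$ by an FA of type $(1,2)$ with $O(k^4T)=O_k(nm^k)$ neurons.*

**Proof** Put
$$J=2k+1,\qquad R=\frac1{32k},\qquad\varepsilon=\frac R{4J},\qquad C=2^{14}k^3,$$
and let $X=G\times\{1,\dots,C\}$.

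Consider the matrix with rows $x=(u,i)\in X$, columns $(j,\omega')\in\{1,\dots,k\}\times G$, and entries $u_j\cdot\delta(\omega')$. Attach signs by Lemma 5 and call the rows $v_x$. Here $\beta=k/C=(R/4)^2$.

The folding layer has, for each $x\in X$, a staircase for $I=\{-k,\dots,k+1\}$. Let $y\in\mathbb R^X$ be the vector of their values. Define $\bar H(\omega)_{(u,i)}=\chi_u(\omega)$. The vectors $\bar H(\omega)$ are orthonormal. The invariant at a node with tuple $\omega$ is
$$\|y-\bar H(\omega)\|\le R.\tag{3}$$

For *nil*, choose a tuple with an unused label, so that its image under $\delta$ is $q_0$. Set the staircases to exact $0/1$ patterns whose values give its codeword. Perturbations change each value by at most $2J\pi\le R$.

Suppose that the children supply vectors $y^{(1)},\dots,y^{(k)}$ satisfying (3) for the tuples $\omega^{(1)},\dots,\omega^{(k)}$. The present tuple has $\omega_0=a$ and $\omega_j=\delta(\omega^{(j)})$. Define
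$$\zeta(j,\omega')=\langle y^{(j)},\bar H(\omega')\rangle .$$
Let $\zeta^*$ be the indicator vector of the $k$ columns $(j,\omega^{(j)})$. By Bessel's inequality,
$$|\zeta-\zeta^*|_2\le\sqrt k\,R .$$

The input of staircase $x=(u,i)$ is the label line $u_0\cdot a$ plus $v_x^{\mathsf T}\zeta$. This is an affine function of the input layer. With an exact label and with $\zeta^*$ in place of $\zeta$, it would equal
$$S_x=(u_0\cdot\omega_0)+\sum_{j=1}^k\pm(u_j\cdot\omega_j).$$
This integer belongs to $I$, and $(-1)^{S_x}=\chi_u(\omega)$ whatever the signs are.

By Lemma 5, outside a fraction $\beta$ of the rows the actual input differs from $S_x$ by at most
$$\varepsilon+2R\sqrt{k\ln(8/\beta)}=\varepsilon+\frac1{16}\sqrt{\frac{\ln(2^{17}k^2)}k}\le\varepsilon+\frac{\sqrt{12}}{16}<\frac13 .$$
By Lemma 2, the error of $y_x$ is at most $2J\varepsilon$ on these rows and at most $2+2J\varepsilon$ on the others. Therefore
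$$\|y-\bar H(\omega)\|\le2J\varepsilon+2\sqrt\beta=R,$$
which proves (3).

At the root, average $y_{(u,i)}$ over $i$. The resulting vector is within $R$ of $H(\omega)$. The first transformation layer is the read-out group for $1_F\circ\delta$ with this input. By Lemma 4 its error is at most $2\varepsilon+18R^2<1/3$. The output neuron compares its value with $1/2$. The number of neurons is $JCT+2T+1$. ■

## 6 Bounds for Two Layers and for Gate-by-Gate Injection

In all three constructions, the noise may flip some hidden neurons. We now determine what can be achieved if this is forbidden.

**Definition 2 (Error-Free FA)** An FA with transfer function $\sigma_t$ is *error-free at level $\pi$* if, on every tree, no admissible perturbation changes the value of $\sigma_t$ at any neuron.

This notion also covers sigmoid schemes in which each neuron is guaranteed an activation of the correct sign for all inputs within $\pi$ of their Boolean values. Replacing the sigmoid by $\sigma_t$ in such a scheme gives an error-free FA. The scheme of [5, Lemma 13 and Theorem 15] is of this kind.

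### 6.1 Limits on the Noise Level

For a class $\mathcal G$ of functions from a finite set $P$ to $[-1,1]$, put
$$\mathcal R(\mathcal G)=\mathbb E_\varphi\,\sup_{g\in\mathcal G}\frac1{|P|}\sum_{p\in P}\varphi(p)g(p),$$
where $\varphi:P\to\{\pm1\}$ is uniformly random. This quantity is unchanged by taking the convex hull of $\mathcal G$. We use two further standard facts.

- Composing all members of $\mathcal G$ with one $\Lambda$-Lipschitz function multiplies $\mathcal R$ by at most $\Lambda$ [12, Lemma 26.9].
- A class of sign functions of VC-dimension at most $V$ has $\mathcal R=O(\sqrt{V/|P|})$, with an absolute constant [16, Section 8.3].

**Theorem 5** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$, $m\ge4$ and $d\ge2$, and put*
$$\pi_0=\left(C_0\sqrt k\,(m-3)^{-(k-1)/2}\right)^{1/(d-1)}.$$
*There is a DTA with $m$ states, three symbols and maximum rank $k$ such that*

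*(a) no FA of depth $d$ that is error-free at level $\pi_0$ simulates it at that level;*

*(b) if $d=2$, no FA of depth two simulates it at level $\pi_0$.*

*The number of neurons is unrestricted in both statements.*

**Proof** We may assume $\pi_0<1/2$, since otherwise the emitted output can always be made equal to $1/2$.

Put $M=m-3$ and $P=\{1,\dots,M\}^k$. Take a constant, a unary symbol and a symbol $f$ of rank $k$. Let $t_i$ be the chain with $i$ nodes built from the first two symbols. For $\varphi:P\to\{\pm1\}$, let
$$L_\varphi=\{f(t_{p_1},\dots,t_{p_k}):\varphi(p)=1\}.$$
This language is recognized with $M$ chain states, an accepting state, a rejecting sink and the void state.

*The function classes.* Let $\mathcal G_1$ consist of all functions
$$p\mapsto\psi\Big(\sum_{j=1}^ku_j(p_j)\Big),$$
where the $u_j$ are arbitrary real functions and $\psi:\mathbb R\to[-1,1]$ is monotone in either direction. Each member is a convex combination of sign-valued members. The latter are halfspaces in the $kM$-dimensional one-of-$M$ encoding of $p$, so their VC-dimension is $O(kM)$. For a suitable $C_0$,
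$$\mathcal R(\mathcal G_1)<C_0\sqrt{kM^{1-k}}=\pi_0^{d-1}.$$

Let clip denote truncation to $[-1,1]$, and define
$$\mathcal G_{l+1}=\{\operatorname{clip}(g/\pi_0):g\in\operatorname{conv}\mathcal G_l\}.$$
Every class is closed under negation and contains the constants $\pm1$. Moreover $\mathcal R(\mathcal G_{l+1})\le\mathcal R(\mathcal G_l)/\pi_0$, so $\mathcal R(\mathcal G_d)<1$. Hence some sign function $\varphi$ is not in $\mathcal G_d$. Fix it, and suppose that an FA as in (a) or (b) recognizes $L_\varphi$.

*The first layer.* Consider the noise-free signed values of the neurons at the root of $f(t_{p_1},\dots,t_{p_k})$ as functions of $p$. Those of the first layer belong to $\mathcal G_1$.

*Later layers.* Suppose that the functions $h_i$ of layer $l$ belong to $\mathcal G_l$. Consider a neuron of layer $l+1$ together with a decision $g(p)\in\{\pm1\}$. Assume that the decision is a nondecreasing function of the activation and is not affected by output noise in layer $l$. We claim that $g\in\mathcal G_{l+1}$.

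This is clear if $g$ is constant. Otherwise the weight vector $w$ of the neuron is nonzero, and
$$a=\frac{\sum_iw_ih_i}{\sum_i|w_i|}\in\operatorname{conv}\mathcal G_l .$$
The noise can shift $a$ by $2\pi_0$ in either direction. Thus $a(p)-a(p')\ge4\pi_0$ whenever $g(p)=1$ and $g(p')=-1$. It follows that there is $\theta\in[-1,1]$ with $g(p)(a(p)-\theta)\ge2\pi_0$ for all $p$. Now
$$\frac{a-\theta}2\in\operatorname{conv}\mathcal G_l,\qquad g=\operatorname{clip}\Big(\frac{a-\theta}{2\pi_0}\Big),$$
which proves the claim.

In case (a), the claim applies to the signed value of every neuron above the first layer. In case (b), it applies to the decision whether the output exceeds $1/2$. Either way $\varphi\in\mathcal G_d$, a contradiction. ■

**Corollary 2 (Three Layers)** *Fix $k\ge2$ and a type $(r,s)$. There is a level $\pi>0$ at which FA of this type simulate all DTA of maximum rank $k$ if and only if $r+s\ge3$.*

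**Proof** Sufficiency follows from Theorems 3 and 4 by appending layers that copy their inputs. Depth two is excluded by Theorem 5(b). Depth one fails even without noise [5, Theorem 9]. ■

### 6.2 A Matching Construction

**Theorem 6** *Let $r\ge1$ and*
$$\pi<\frac{(nm^{k-1})^{-1/(2r)}}{3(k+1)^2\,6^{k/2}} .$$
*Every DTA is simulated at level $\pi$ by an FA of type $(r,1)$. For $\sigma=\sigma_t$, this FA is error-free at level $\pi$. Its number of neurons may be exponential in the size of the transition table.*

**Proof** Let $\varphi\in\{\pm1\}^D$, let $\zeta\in\{\pm1\}^D$ be uniformly random, and set $\operatorname{sgn}0=1$. Substituting $\zeta_i\varphi_i$ for $\zeta_i$ and using symmetry gives
$$\mathbb E\big[\zeta_i\operatorname{sgn}(\zeta^{\mathsf T}\varphi)\big]=\varphi_i\,\frac{\mathbb E|S|}D,\qquad S=\sum_{i'}\zeta_{i'}.\tag{4}$$
By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{D/3}$.

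For $0\le j<k$, write the content of slot $j$ with $r$ digits in base $D_j$. Here $D_0=\lfloor n^{1/r}\rfloor+1$, and $D_j=\lfloor m^{1/r}\rfloor+1$ for $j\ge1$. Extend $\delta$ to unused digit strings by $q_0$.

For $0\le i\le r$, let $\mathcal F_i$ consist of all functions
$$\omega\mapsto\varphi(\omega)\prod_{j<k}g_j(\omega_j).$$
The $g_j$ are arbitrary sign functions. The sign function $\varphi$ depends only on $\omega_k$ and on the first $i$ digits of the other slots. Thus $\mathcal F_r$ contains every sign function of $\omega$, and each member of $\mathcal F_0$ has the form $(-1)^{b_0(\omega_0)+\dots+b_k(\omega_k)}$ with $0/1$-valued $b_j$.

Apply (4) to the dependence of $\varphi$ on digit $i$ of slot $j$, treating all other variables as parameters. The factor coming from $\zeta$ is absorbed into $g_j$, and the remaining sign no longer depends on that digit. Do this for $j=0,\dots,k-1$ in turn. It follows that every member of $\mathcal F_i$ is a linear combination of members of $\mathcal F_{i-1}$, with absolute coefficients summing to at most
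$$B=\prod_{j<k}\sqrt{3D_j}\le6^{k/2}(nm^{k-1})^{1/(2r)}.$$

Put $\varepsilon=1/(3K^2B)>\pi$. The invariant is that, for every $b:Q\to\{0,1\}$, a fixed affine function of layer $r$ is within $KB\varepsilon$ of $b(q)$ at a node with state $q$. The label code has a line for each $0/1$ function on $\Sigma$.

The first layer has a staircase for each member of $\mathcal F_0$. Its input is the sum of the $K$ estimates of the bits $b_j(\omega_j)$, which has error at most $K^2B\varepsilon=1/3$. By Lemma 2, this layer provides every member of $\mathcal F_0$ with error at most $2K\varepsilon$.

Suppose that layer $i$ provides the members of $\mathcal F_{i-1}$ with error at most $2K\varepsilon$. Linear combinations then provide those of $\mathcal F_i$ with error at most $2KB\varepsilon\le1/3$.

If $i<r$, use these combinations as the activations of layer $i+1$. Its signed values provide $\mathcal F_i$ with error at most $2\varepsilon$.

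If $i=r$, we obtain every function $(-1)^{b\circ\delta}$ with error at most $2KB\varepsilon$. This gives $b\circ\delta$ with error at most $KB\varepsilon$, which is the invariant.

For *nil*, take the ideal $0/1$ pattern of layer $r$ for a tuple with an unused label. The output neuron compares the estimate of $1_F$ with $1/2$. Every nominal activation has its ideal sign and absolute value at least $1/6$. By Lemma 1, the threshold version is error-free. ■

**Corollary 3** *Fix $k\ge2$, $n\ge3$ and $r\ge1$. The supremum of the levels at which all $m$-state DTA can be simulated is $\Theta(m^{-(k-1)/(2r)})$ for error-free FA of type $(r,1)$. It is $\Theta(m^{-(k-1)/2})$ for arbitrary FA of type $(1,1)$.*

## 7 On the Dependence on the Rank

The depth in Theorem 1 grows with $k$. We show that some growth is necessary. Since hidden neurons may now be wrong, we need a perturbation that acts on most neurons of a layer at once.

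For a probability vector $\lambda$, put $\operatorname{dist}_\lambda(x,x')=\sum_i\lambda_i|x_i-x'_i|$.

**Lemma 6 (Smoothing a Layer)** *Let $\Gamma_j(x)=\sigma(w_j^{\mathsf T}x+\theta_j)$ be the neurons of a layer with $N$ inputs. Let $\nu$ be a probability vector on these neurons, and let $h,\pi>0$. There are a probability vector $\lambda$ on the inputs and a random vector $\xi\in[-\pi,\pi]^N$ such that, for all $x,x'\in[0,1]^N$,*
$$\mathbb E\,\operatorname{dist}_\nu\big(\Gamma(x+\xi),\Gamma(x'+\xi)\big)\le3h+\frac{\operatorname{dist}_\lambda(x,x')}{\pi^2h^5}.$$

**Proof** Neurons with $\nu_j=0$ or $w_j=0$ contribute nothing. Discard them and renormalize $\nu$. If no neuron remains, the claim is trivial.

*The choice of $\lambda$.* Let $S$ maximize $\sum_j\nu_j\ln(w_j^{\mathsf T}Sw_j)$ over the positive semidefinite matrices with unit diagonal. This set is compact, and the objective is finite at the identity. So the maximum exists and all $w_j^{\mathsf T}Sw_j$ are positive. Put
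$$A=\sum_j\nu_j\frac{w_jw_j^{\mathsf T}}{w_j^{\mathsf T}Sw_j}.$$
First-order optimality gives $\operatorname{tr}(AS')\le\operatorname{tr}(AS)=1$ for every feasible $S'$. The identity is strictly feasible, so semidefinite duality gives $\lambda$ with $\operatorname{diag}(\lambda)\succeq A$ and $\sum_i\lambda_i=1$. In particular $\lambda\ge0$, and
$$\sum_j\nu_j\frac{(w_j^{\mathsf T}z)^2}{w_j^{\mathsf T}Sw_j}\le\sum_i\lambda_iz_i^2\qquad\text{for all }z.\tag{5}$$

*The choice of $\xi$.* Let $g$ be a centered Gaussian vector with covariance $S$, and put $\mu=\pi h^{3/2}$. Obtain $\xi$ by truncating each coordinate of $\mu g$ to $[-\pi,\pi]$. The truncation error $e=\xi-\mu g$ satisfies $|e_i|\le\mu^2g_i^2/(4\pi)$. Hence
$$\mathbb Ee_i^2\le\frac{3\mu^4}{16\pi^2}\le h^3\mu^2 .$$

*The estimate.* The variable $Z_j=w_j^{\mathsf T}(x+\mu g)+\theta_j$ is Gaussian with standard deviation $s_j=\mu(w_j^{\mathsf T}Sw_j)^{1/2}$. Call $j$ *exceptional* if $|w_j^{\mathsf T}e|>hs_j$ or $|w_j^{\mathsf T}(x'-x)|>hs_j$. By (5), the expected $\nu$-weight of the exceptional neurons is at most
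$$\frac{\sum_i\lambda_i\big(\mathbb Ee_i^2+(x_i-x_i')^2\big)}{h^2\mu^2}\le h+\frac{\operatorname{dist}_\lambda(x,x')}{\pi^2h^5}.$$

For any other neuron, both activations lie within $2hs_j$ of $Z_j$. Its two values therefore differ by at most
$$\sigma(Z_j+2hs_j)-\sigma(Z_j-2hs_j).$$
As a function of $Z_j$, this is nonnegative and has Lebesgue integral at most $4hs_j$. The density of $Z_j$ is less than $1/(2s_j)$, so its expectation is at most $2h$. Adding the two contributions proves the lemma. ■

**Theorem 7** *If an FA of depth $d$ recognizes $P_k$ at a level $\pi\in(0,1/4)$, then*
$$k<(4/\pi)^{8^d}.$$
*For fixed $\pi$ this gives $d=\Omega(\log\log k)$, whatever the number of neurons.*

**Proof** Consider a root with label $0$, and absorb the label code into the biases. Let layer $0$ consist of the $k$ blocks supplied by the children. Put $h_l=(\pi/4)^{8^{d-l}}$, so that $h_{l-1}=h_l^8$.

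Let $\lambda_d$ be concentrated on the output neuron. For $l=d,\dots,1$, apply Lemma 6 to layer $l$ with $\nu=\lambda_l$ and $h=h_l$. This gives a probability vector $\lambda_{l-1}$ and a random perturbation $\xi_{l-1}$ of layer $l-1$. Take these perturbations to be independent.

Some child has a block of $\lambda_0$-weight at most $1/k$. Compare the tree $0(0,\dots,0)$ with the tree in which this child is the leaf $1$. Use the same perturbations $\xi_0,\dots,\xi_{d-1}$ in both runs, and no others.

Let $D_l$ be the expected $\lambda_l$-distance between the two values of layer $l$ before output noise. Then $D_0\le1/k$. Suppose that $k\ge1/h_0$. By Lemma 6 and induction on $l$,
$$D_l\le3h_l+\frac{4h_l^8}{\pi^2h_l^5}\le4h_l ,$$
because $h_l\le\pi/4$. Hence $D_d\le\pi$.

Exactly one of the two trees is in $P_k$. By Definition 1, their outputs before noise must always differ by more than $2\pi$. This is a contradiction. ■

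## 8 Related Work

Sperduti [14] and Küchler [5] established the simulation of tree automata by recursive networks. Gori, Küchler and Sperduti [3] studied its node complexity without noise. Our noise model and our question come from Section 9.2 of [5].

Šíma [13] showed how threshold units can be replaced stably by analog units after rescaling the weights. Carrasco and Forcada [2] applied this to tree automata. These simulations preserve the Boolean value of each unit. Theorem 5(a) limits the noise that any first-order scheme of this kind can tolerate at a given depth.

For words, Omlin and Giles [10] gave stable encodings in second-order networks. Maass and Orponen [7] showed that regular word languages can be recognized with perfect reliability under suitably bounded analog noise. Maass and Sontag [8] showed that Gaussian and similar noise prevents the recognition of many regular languages.

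The fact that a gate of fan-in two survives every level below $1/4$ is elementary, and we claim no novelty for it. The content of Corollary 1 is that the same level is attainable at a depth independent of the transition table, and that no redundancy can raise it.

Several tools have earlier sources. Representing a bit by a bundle with some wrong lines, and restoring it by a vote, goes back to von Neumann [9]. Vardi, Shamir and Srebro [15] used a matrix of small spectral norm followed by a nonlinearity such as the absolute value to obtain large-margin shattering. That mechanism is the closest precedent we know for Lemmas 3 and 4, although their subject is the sample complexity of feedforward networks.

Lemma 5 is a random-sign estimate in the tradition of Kashin [4]. The layerwise estimate in Theorem 5 follows the method of Bartlett and Mendelson [1]. For $k=d=2$, the exponent in Theorems 5 and 6 is that of the worst-case margin of sign matrices; see Linial, Mendelson, Schechtman and Shraibman [6]. Inequality (5) is a change of density of the kind used in Grothendieck–Pietsch factorization [11].

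## 9 Conclusions

For trees of fixed rank, the output precision needed to simulate an automaton in a bounded number of layers does not depend on the automaton. Table 1 collects the results.

| Type $(r,s)$ | Scheme | Noise level | Neurons |
|---|---|---|---|
| $(2,1)$ | Küchler [5], full table | guarantee of $O(1/(nm^{k-1}))$ | $O(nm^k)$ |
| $(1,1)$ | best possible | $\Theta(m^{-(k-1)/2})$ | unrestricted |
| $(r,1)$ | best error-free | $\Theta(m^{-(k-1)/(2r)})$ | unrestricted |
| $(1,2)$ | Theorem 4 | any $\pi<1/(128k(2k+1))$ | $O_k(nm^k)$ |
| $(2,1)$ | Theorem 3 | any $\pi<\frac1{20}(k+1)^{-3/2}$ | $O_k(nm^{k+1})$ |
| $(2\lceil\log_2(k+1)\rceil+4,\,0)$ | Theorem 1 | any $\pi<1/4$, which is optimal | $O_k(nm^{k+1})$ |

*Table 1: Tolerated output noise for first-order connections. The $\Theta$-bounds are worst cases over all automata, for fixed $k\ge2$, $n\ge3$ and $r$.*

Three questions remain open. At a fixed level in $(0,1/4)$, the necessary depth lies between $\Omega(\log\log k)$ and $O(\log k)$. The constants for three layers have not been optimized, and we do not know the least depth at which every level below $1/4$ is attainable. Finally, we have not determined the least number of neurons needed at constant noise and bounded depth.
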